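\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{restateone}{Theorem 1}
\newtheorem*{restatetwo}{Theorem 2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{A Row-by-Row Proof of Noncollapse\\ in Deep Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep subspace clustering learns features together with the coefficients that
express each feature through the others. Left unregularized, the features
collapse. Meng et al.\ (2025) showed that a log-determinant term prevents this:
under an explicit condition on the hyper-parameters, the optimal feature matrix
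has full rank, and its singular values have a closed form. Their argument passes
through a semidefinite program, a water-filling problem and an estimate of a
dual variable. In this paper, we give a direct proof. Once the rows of the
feature matrix are rotated to be orthogonal, Lagrange's equation is the singular
value formula, and a zero row is ruled out by moving a little mass into it from
the longest row. The proof does not assume eigenspace alignment, and it covers
every feature dimension and every local minimizer.
\end{abstract}

\section{Introduction}

Subspace clustering asks for a partition of data points into groups, each lying
near a linear subspace. A standard tool is the \emph{self-expressive} model
\citep{EV13}, which writes every point as a combination of the others and reads
the clusters from the coefficients. Deep variants, e.g., \citep{Ji17}, apply the
model to learned features $Z\in\R^{d\times N}$ and optimize $Z$ together with
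the coefficient matrix $C\in\R^{N\times N}$. However, \citet{HYV21} showed that
the optimal features of such models are degenerate.

To remove the degeneracy, \citet{Meng25} added a log-determinant term to the
objective and called the resulting framework PRO-DSC. Their main theorem
(Theorem~2 there) gives a condition under which the optimal $Z$ has rank
$\min\{d,N\}$, and determines its singular values. It assumes that $Z^\top Z$
and $(I-C)(I-C)^\top$ have a common eigenbasis, which is the subject of their
Theorem~1. Each of the two theorems is proved by passing to a convex program and
analyzing its Karush--Kuhn--Tucker (KKT) system.

In this paper, we show that neither convex program is needed. Both theorems can
be read from the rows of $Z$.

\myparagraph{Contributions}
\begin{enumerate}
\item We prove the noncollapse theorem, together with the alignment that it
assumes, from the spectral theorem, one Lagrange multiplier and one-variable
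calculus. The complete argument is Appendix~\ref{app:main}.
\item We work with $Z$ itself throughout. This closes a gap in the original
alignment proof, which omits the constraint $\rank(Z^\top Z)\le d$.
\item As by-products, we weaken the condition for noncollapse and show that all
local minimizers in $Z$ are global.
\end{enumerate}

\section{Noncollapse: Formulation, Justification, and Refinements}

We first recall the problem, then state the two theorems, and finally record
some refinements. The theorems are proved in Appendix~\ref{app:main}. The
refinements, on which they do not depend, are proved in Appendix~\ref{app:supp}.

\subsection{Prerequisite}\label{sec:pre}

Given $\alpha,\beta,\gamma>0$ and a regularizer $r$, PRO-DSC is the problem
\begin{equation}\label{eq:joint}
\min_{Z,C}\ -\frac12\log\det(I+\alpha Z^\top Z)+\frac\gamma2\|Z-ZC\|_F^2
+\beta\, r(C)\quad\text{s.t.}\quad\|Z\|_F^2=N .
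\end{equation}
Put $G=Z^\top Z$, $M=(I-C)(I-C)^\top$ and $m=\min\{d,N\}$. Let
$0\le\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $M$. Since $Z^\top Z$
and $ZZ^\top$ have the same nonzero eigenvalues, the problem for fixed $C$ is
\begin{equation}\label{eq:P}
\min_Z\ f(Z):=\frac\gamma2\tr(ZMZ^\top)-\frac12\log\det(I+\alpha ZZ^\top)
\quad\text{s.t.}\quad\|Z\|_F^2=N .
\end{equation}
A minimizer exists by compactness. If $(Z,C)$ solves \eqref{eq:joint}, then $Z$
solves \eqref{eq:P}, so our results apply to the joint problem as well.

The Lagrangian is $\mathcal L(Z,\nu)=f(Z)+\frac\nu2(\|Z\|_F^2-N)$. The feasible
set is a sphere, so each local minimizer $Z$ has a unique multiplier $\nu$ with
$\nabla_Z\mathcal L=0$, that is,
\begin{equation}\label{eq:lagrange}
Z(\gamma M+\nu I)=\alpha(I+\alpha ZZ^\top)^{-1}Z .
\end{equation}

Replacing $Z$ by $QZ$, with $Q$ orthogonal, preserves $G$, $f$, the constraint
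and \eqref{eq:lagrange}. Choosing $Q$ to diagonalize $ZZ^\top$, we may assume
that \emph{the rows $z_1,\dots,z_d$ of $Z$ are orthogonal}, with lengths
$\sigma_1\ge\dots\ge\sigma_d$. Then $\sigma_1,\dots,\sigma_m$ are the singular
values of $Z$, and any further rows vanish. For every matrix with orthogonal
rows,
\begin{equation}\label{eq:split}
2f(Z)=\sum_{i=1}^d\Big(\gamma\,z_iMz_i^\top-\log(1+\alpha\|z_i\|^2)\Big).
\end{equation}

\subsection{Alignment and Noncollapse}

When the rows are orthogonal, the matrix inverted in \eqref{eq:lagrange} is
diagonal. The equation then says that each nonzero row is an eigenvector of $M$,
and ties its length to its eigenvalue.

\begin{theorem}[Eigenspace Alignment]\label{thm:align}
Let $Z$ be a local minimizer of \eqref{eq:P}, with multiplier $\nu$. Then $G$
and $M$ have a common orthonormal eigenbasis, and for $i\le\rank Z$,
\begin{equation}\label{eq:sv}
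\sigma_i=\sqrt{\frac1{\gamma\lambda_i+\nu}-\frac1\alpha}\,.
\end{equation}
\end{theorem}

Next, we turn to the rank. In \eqref{eq:split}, the logarithm rewards extra
squared length at rate $\alpha$ in a zero row, and at rate at most
$\alpha/(1+\alpha N/m)$ in the longest row. The difference of these rates is
$\alpha^2/(\alpha+m/N)$, while the quadratic term charges at most
$\gamma\lambda_{\max}(M)$ per unit transferred. Comparing the two gives exactly
the condition of \citet{Meng25}.

\begin{theorem}[Noncollapse Representation]\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
\gamma\,\lambda_{\max}(M)<\frac{\alpha^2}{\alpha+\min\{d/N,1\}} .
\end{equation}
Then every local minimizer $Z$ of \eqref{eq:P}, with multiplier $\nu$,
satisfies: a) $\rank Z=\min\{d,N\}$, and b) formula \eqref{eq:sv} for all
$i=1,\dots,\min\{d,N\}$. Moreover, $\nu$ is an optimal dual solution.
\end{theorem}

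As in the proof of \citet{Meng25}, ``dual'' refers to the constraint
$\sum_i s_i=N$ in the eigenvalue form of the problem,
\begin{equation}\label{eq:scalar}
\min_{s_1,\dots,s_m\ge0}\ \frac12\sum_{i=1}^m
\big(\gamma\lambda_is_i-\log(1+\alpha s_i)\big)
\quad\text{s.t.}\quad\sum_{i=1}^m s_i=N .
\end{equation}
We use \eqref{eq:scalar} only to identify our $\nu$ with theirs.
Proposition~\ref{prop:more} shows that $\nu$ is also dual optimal for the
nonconvex problem \eqref{eq:P}.

\myparagraph{Remark 1}
Theorems~\ref{thm:align} and~\ref{thm:main} contain Theorems~1 and~2 of
\citet{Meng25}, with the same constant and the same normalization of $\nu$. In
addition, local minimality suffices, alignment is not a hypothesis, and the
eigenvalues in \eqref{eq:sv} are shown to be the smallest ones. The proofs use
nothing about $M$ except that it is symmetric positive semidefinite.

\subsection{Refinements}

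The computations behind the two theorems give somewhat more.

\begin{proposition}\label{prop:more}
Let $\gamma>0$ be arbitrary, and let $Z$ be a local minimizer of \eqref{eq:P}
with multiplier $\nu$.
\begin{itemize}
\item[a)] We have $\rank Z=m$ whenever
\begin{equation}\label{eq:sharp}
\gamma(\lambda_m-\lambda_1)<\frac{\alpha^2}{\alpha+(m-1)/N}.
\end{equation}
If $m\ge2$ and $\lambda_1=\lambda_{m-1}$, this condition is also necessary.
\item[b)] $Z$ is a global minimizer, and $\nu$ is the unique maximizer of the
dual function $\nu'\mapsto\inf_W\mathcal L(W,\nu')$.
\end{itemize}
\end{proposition}

For completeness, we also treat the remaining theorem of \citet{Meng25}. Fix a
partition of the $N$ samples into blocks, and let $X^*$ denote the
block-diagonal part of an $N\times N$ matrix $X$. Write the objective of
\eqref{eq:joint} as
\[
J(G,C)=-\tfrac12\log\det(I+\alpha G)+\tfrac\gamma2\langle M,G\rangle
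+\beta\,r(C).
\]
Their Theorem~3 says that block structure is promoted when
$\langle M,G-G^*\rangle\to0$. Its proof gives this the meaning of inequality
\eqref{eq:block}.

\begin{theorem}\label{thm:block}
Assume that $r(C)\ge r(C^*)$ for all $C$. For all $G\succeq0$ and all $C$,
\begin{equation}\label{eq:block}
J(G,C)\ge J(G^*,C^*)+\tfrac\gamma2\langle M,G-G^*\rangle .
\end{equation}
Equality forces $G=G^*$. It also forces $C=C^*$ if $G\succ0$, or if
$r(C)>r(C^*)$ whenever $C\ne C^*$. In particular, if $d\ge N$ and a solution of
\eqref{eq:joint} satisfies \eqref{eq:cond} and $\langle M,G-G^*\rangle=0$, then
its $G$ and $C$ are block-diagonal.
\end{theorem}

\section{Examples}\label{sec:ex}

Two examples show why the constraint $\rank G\le d$ has to be kept. In both,
$d<N$.

\myparagraph{The semidefinite relaxation is not tight}
The original alignment proof minimizes over all $G\succeq0$ with $\tr G=N$. Take
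$C=0$, so that $M=I$ and the quadratic term is constant. By the inequality of
arithmetic and geometric means, the only solution of that program is $G=I$,
whose rank exceeds $d$. By the same inequality, the solutions of \eqref{eq:P}
are the matrices $Z$ with $G=(N/d)P$, where $P$ is any orthogonal projection of
rank $d$. The KKT system of the relaxation therefore need not hold at a solution
of \eqref{eq:P}. Theorem~\ref{thm:align} shows that alignment holds nonetheless.

\myparagraph{The last assertion of Theorem~\ref{thm:block} needs $d\ge N$}
Take $r(C)=\sum_{i,j}|c_{ij}|$ and $\beta>\gamma N$. Since $|G_{ij}|\le N$,
\[
\tfrac\gamma2\|Z-ZC\|_F^2+\beta\,r(C)
\ge\tfrac\gamma2N-\gamma\langle G,C\rangle+\beta\,r(C)
\ge\tfrac\gamma2N+(\beta-\gamma N)\,r(C),
\]
with equality at $C=0$. So the solutions of \eqref{eq:joint} are given by $C=0$
and $G=(N/d)P$ as above. All of them satisfy $\langle M,G-G^*\rangle=0$, and
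\eqref{eq:cond} holds for small $\gamma$. For samples $a,b$ in different blocks,
choose $P$ with $e_a+e_b$ in its range and $e_a-e_b$ in its kernel. Then
$P_{ab}=1/2$, and $G$ is not block-diagonal.

\section{Related Work}

\myparagraph{Deep subspace clustering}
The alignment and noncollapse theorems are due to \citet{Meng25}, and theirs is
the only earlier proof that we know. It uses a semidefinite program with a
matrix multiplier, a lemma on commuting matrices, a second KKT system with $m+1$
multipliers, a case analysis by complementary slackness, and an upper bound on
$\nu$ drawn from the water-filling equation. None of these steps occurs in our
proof, where the rank argument involves neither alignment nor any multiplier.
The later work of \citet{Meng26} on motion segmentation invokes the two theorems
without reproving them. Reading a stationarity condition as an eigenvector
equation for the rows is already the method for the unregularized model, in
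Lemma~1 of \citet{Meng25}, which is credited there to \citet{HYV21}. Our
observation is that this reading survives the log-determinant term once the rows
are orthogonal.

\myparagraph{Coding rate objectives}
The log-determinant term comes from the coding rate framework \citep{Yu20}.
\citet{Wang24} described the local and global optima of a regularized supervised
version through singular value decompositions of its critical points. That
objective has no self-expressive term. The determinant bound in
Theorem~\ref{thm:block} is Fischer's classical inequality, which plays the same
role in those works.

\myparagraph{Low-rank factorization and water-filling}
Testing a rank-deficient local minimizer by perturbing a zero row or column is a
known device in low-rank optimization \citep{BM05,BMP08,JBAS10,HV17}, where it
certifies global optimality. We borrow it to exclude rank deficiency. Comparing
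marginal gains between two channels is the usual reasoning behind water-filling
\citep{CT06}. One could also reduce \eqref{eq:P} to \eqref{eq:scalar} by a trace
inequality with its equality case \citep{The75}, in the spirit of the
majorization methods for rank-constrained problems \citep{YL10}. That route
imports a matrix inequality and still leaves the scalar program to be analyzed.

\section{Conclusion}

We proved the noncollapse theorem for PRO-DSC by working with orthogonal rows.
Lagrange's equation gives the alignment and the singular values, and a transfer
of mass between two rows gives the rank. The proof also explains the threshold:
it is the difference between the marginal gains of the log-determinant in an
empty row and in a row of squared length $N/m$.

\appendix

\section{Proofs of Main Results}\label{app:main}

As in Section~\ref{sec:pre}, the rows $z_i$ of $Z$ are orthogonal, with
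nonincreasing lengths $\sigma_i$. Vectors are written as rows, and
$\rho=\rank Z\ge1$ is the number of nonzero rows.

\begin{restateone}
At a local minimizer of \eqref{eq:P}, the matrices $G$ and $M$ have a common
orthonormal eigenbasis, and \eqref{eq:sv} holds for $i\le\rho$.
\end{restateone}

\begin{proof}
Since $ZZ^\top$ is diagonal, row $i$ of \eqref{eq:lagrange} reads
\begin{equation}\label{eq:row}
z_i(\gamma M+\nu I)=\frac{\alpha}{1+\alpha\sigma_i^2}\,z_i .
\end{equation}
Thus $z_1,\dots,z_\rho$ are orthogonal eigenvectors of $M$, with eigenvalues
$\mu_1\le\dots\le\mu_\rho$ given by $\gamma\mu_i+\nu=1/(\sigma_i^2+1/\alpha)$.
This is \eqref{eq:sv} with $\mu_i$ in place of $\lambda_i$. Normalize these rows
and complete them to an orthonormal eigenbasis of the symmetric matrix $M$. That
basis also diagonalizes $G=\sum_i z_i^\top z_i$.

If an added basis vector $v$ had eigenvalue $\mu<\mu_\rho$, then replacing
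$z_\rho$ by $z_\rho\cos\theta+\sigma_\rho v\sin\theta$ would preserve $ZZ^\top$
and change $2f$ by $\gamma\sigma_\rho^2(\mu-\mu_\rho)\sin^2\theta$, which is
negative for small $\theta\ne0$. Hence the $\mu_i$ are the $\rho$ smallest
eigenvalues of $M$.
\end{proof}

\begin{restatetwo}
Under \eqref{eq:cond}, a local minimizer of \eqref{eq:P} has rank $m$, formula
\eqref{eq:sv} holds for all $i\le m$, and $\nu$ is an optimal dual solution.
\end{restatetwo}

\begin{proof}
Suppose that $\rho<m$. Then $z_m=0$, and since $\rho<N$, some unit vector $v$ is
orthogonal to all the rows. Put $u=z_1/\sigma_1$, and for small $t\ge0$ form
$Z_t$ by the replacements
\[
z_1\ \longmapsto\ \sqrt{\sigma_1^2-t}\;u,\qquad z_m\ \longmapsto\ \sqrt t\;v .
\]
Then $Z_t$ is feasible, has orthogonal rows, and tends to $Z$ as $t\to0$. By
\eqref{eq:split},
\[
2f(Z_t)=\text{const}+\gamma t\,(vMv^\top-uMu^\top)
-\log(1+\alpha\sigma_1^2-\alpha t)-\log(1+\alpha t).
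\]
The derivative at $t=0$ is
\begin{equation}\label{eq:slope}
\gamma\,(vMv^\top-uMu^\top)-\frac{\alpha^2}{\alpha+\sigma_1^{-2}} .
\end{equation}
The first term is at most $\gamma\lambda_{\max}(M)$, because $M\succeq0$. Also
$N=\sum_i\sigma_i^2\le m\sigma_1^2$, so $\sigma_1^{-2}\le m/N=\min\{d/N,1\}$. By
\eqref{eq:cond} the derivative is negative, which contradicts local minimality.
Hence $\rho=m$, and Theorem~\ref{thm:align} gives \eqref{eq:sv} for all
$i\le m$.

Finally, add $\frac\nu2(\sum_i s_i-N)$ to the objective of \eqref{eq:scalar}. By
\eqref{eq:sv}, the resulting convex function is stationary, hence minimal, at
the feasible point $s_i=\sigma_i^2$. So $\nu$ is dual optimal, by weak duality.
\end{proof}

\section{Proofs of the Refinements}\label{app:supp}

\begin{proof}[Proof of Proposition~\ref{prop:more}]
If $\rho<m$, the proof of Theorem~\ref{thm:align} lets us take $v$ in
\eqref{eq:slope} to be an eigenvector for $\lambda_{\rho+1}$, and it gives
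$uMu^\top=\lambda_1$. The derivative must be nonnegative, so
\begin{equation}\label{eq:empty}
\gamma(\lambda_{\rho+1}-\lambda_1)\ \ge\ \frac{\alpha^2}{\alpha+\sigma_1^{-2}}
\ =\ \alpha-(\gamma\lambda_1+\nu),
\end{equation}
where the equality comes from \eqref{eq:row}.

a) If $\rho<m$, then $\lambda_{\rho+1}\le\lambda_m$ and
$\sigma_1^{-2}\le(m-1)/N$, so \eqref{eq:empty} contradicts \eqref{eq:sharp}.
Conversely, suppose that $\rho=m\ge2$ and $\lambda_1=\lambda_{m-1}$. Then
$\sigma_1=\dots=\sigma_{m-1}$ by \eqref{eq:sv}, so $\sigma_1^{-2}>(m-1)/N$. By
\eqref{eq:row},
\[
\gamma(\lambda_m-\lambda_1)
=\frac\alpha{1+\alpha\sigma_m^2}-\frac\alpha{1+\alpha\sigma_1^2}
<\frac{\alpha^2}{\alpha+\sigma_1^{-2}}<\frac{\alpha^2}{\alpha+(m-1)/N}.
\]

b) By \eqref{eq:row}, $\gamma\lambda_1+\nu>0$. For $\lambda\ge\lambda_1$ we may
therefore define
\[
\varphi(\lambda)=\min_{s\ge0}\big[(\gamma\lambda+\nu)s-\log(1+\alpha s)\big],
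\]
which is nonpositive and nondecreasing. The bracket is convex in $s$. For
$\lambda=\lambda_i$ with $i\le m$, its minimum is attained at $s=\sigma_i^2$.
Indeed, its derivative there vanishes if $i\le\rho$, by \eqref{eq:row}, and its
derivative at $0$ is nonnegative if $i>\rho$, by \eqref{eq:empty}. Hence
$2\mathcal L(Z,\nu)+\nu N=\sum_{i\le m}\varphi(\lambda_i)$.

Since $\gamma M+\nu I\succ0$, the function $\mathcal L(\cdot,\nu)$ is coercive.
It has a minimizer $W\in\R^{d\times N}$, which we may take with orthogonal rows.
This $W$ satisfies \eqref{eq:lagrange}, so its $p\le m$ nonzero rows are
orthogonal eigenvectors of $M$. The $i$-th smallest of their eigenvalues is at
least $\lambda_i$. By \eqref{eq:split},
\[
2\mathcal L(W,\nu)+\nu N\ \ge\ \sum_{i\le p}\varphi(\lambda_i)
\ \ge\ \sum_{i\le m}\varphi(\lambda_i).
\]
Thus the feasible matrix $Z$ minimizes $\mathcal L(\cdot,\nu)$. By weak duality,
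$Z$ is a global minimizer and $\nu$ is dual optimal, with no duality gap. If
$\nu'$ is also dual optimal, then $Z$ minimizes $\mathcal L(\cdot,\nu')$ too,
and \eqref{eq:lagrange} gives $\nu'=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Put $E=C-C^*$ and $B=(I+\alpha G^*)^{-1/2}(I+\alpha G)(I+\alpha G^*)^{-1/2}$.
Both $E$ and $G-G^*$ are orthogonal to every block-diagonal matrix. Therefore
$\tr B=N$, and
\[
\langle M,G^*\rangle=\tr\big((I-C^*)^\top G^*(I-C^*)\big)+\tr(E^\top G^*E).
\]
So the left side of \eqref{eq:block} minus the right side equals
\[
-\tfrac12\log\det B+\tfrac\gamma2\tr(E^\top G^*E)+\beta\big(r(C)-r(C^*)\big).
\]
The eigenvalues of $B$ are positive with mean $1$. Hence $\det B\le1$, with
equality only if $B=I$, that is, $G=G^*$. The other two terms are nonnegative.
If $E\ne0$, the second is positive when $G\succ0$, and the third is positive
under the strict assumption on $r$. This proves \eqref{eq:block} and its
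equality cases.

If $d\ge N$, then $G^*$ is the Gram matrix of a feasible $Z$, so a solution of
\eqref{eq:joint} has $J(G,C)\le J(G^*,C^*)$. When $\langle M,G-G^*\rangle=0$,
this forces equality in \eqref{eq:block}. Under \eqref{eq:cond},
Theorem~\ref{thm:main} gives $G\succ0$, and so $G=G^*$ and $C=C^*$.
\end{proof}

\section{Limitations}

Like the original theorems, our results treat $Z$ as a free variable on the
sphere $\|Z\|_F^2=N$. They do not cover the normalization of each column
separately, used in the implementation of \citet{Meng25} and in the model of
\citet{Meng26}. In that setting $\nu I$ in \eqref{eq:lagrange} becomes a
diagonal matrix of multipliers, and the rows need not be eigenvectors of $M$.
Proposition~\ref{prop:more}b) concerns fixed $C$, and does not say that local
minimizers of the joint problem \eqref{eq:joint} are global.

\end{document}
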